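\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand\ball[2]{\overline{B(#1,#2)}}
\newcommand{\tfree}{\theta_{\rm free}}
\newcommand{\teq}{\theta_{\rm eq}}
\newcommand{\tlat}{\theta_{\rm lat}}

\title{Sharp scaling of a compliance-location problem\\ with free radii}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

{\bf Abstract:} We support the uniformly loaded unit cube of $\R^d$, $d\ge2$, on $n$ balls of arbitrary radii, which may overlap but must leave uncovered a volume at least $\ve\in(0,1/2]$. We prove that the least compliance is, up to factors depending only on $d$,
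$$\ve^3\big(1+n\,\ve^{\lfloor d/2\rfloor/2}\big)^{-2/d}.$$
For large $n$ the exponent of $\ve$ is thus $5/2$ in even dimensions and $5/2+1/(2d)$ in odd ones. Lattices of identical balls reach exactly the exponent $2+1/d$, so for $d\ge3$ they lose an unbounded factor as $\ve\to0$. For $d\ge4$, under the same constraint on the uncovered volume, they lose an unbounded factor even against other arrangements of identical balls.

\bigskip
{\bf Math Subject Classification numbers:} 49Q10, 52C17, 74P05.

\section{Introduction}\label{sec1}

Buttazzo, Santambrogio and Varchon \cite{BSV} studied how to place $n$ Dirichlet balls of radius $\alpha n^{-1/d}$ so as to minimize the compliance of a membrane. For the unit cube and the unit load the minimum behaves like $\theta(\alpha)n^{-2/d}$, and the function $\theta$ governs their $\Gamma$-limit for all other data. They estimated $\theta$ for small $\alpha$, computed it in dimension one, and conjectured that regular grids are asymptotically optimal. As they point out, their admissible class combines a bound on the volume of the support with a geometric restriction, namely that it consist of $n$ identical balls.

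We ask how much the compliance can be lowered with the same resources, $n$ balls and a given volume for their union, when the radii are free. The interesting regime is the one where the uncovered volume $\ve$ is small. In dimension one the computation of \cite{BSV} gives $\ve^3n^{-2}/12$ asymptotically. In any dimension the perimeter argument of \cite[Section 4]{BSV} leads to a lower bound of order $\ve^3n^{-2/d}$, for identical balls and bounded $\alpha$. On the other hand, $n$ equal round cavities of total volume $\ve$ have compliance of order $\ve^{1+2/d}n^{-2/d}$. We show that the true exponent lies strictly between these two and equals $3-\lfloor d/2\rfloor/d$.

The configurations which attain it leave uncovered a thin film along pieces of tori. Like the other cyclides of Dupin (see \cite{Cecil}), a torus in $\R^d$ is the envelope of two families of spheres, one on each side, whose dimensions add up to $d-1$. Both families can then have dimension at most $\lfloor d/2\rfloor$, whereas a flat film requires two families of dimension $d-1$. Most of the work goes into proving that nothing does better, including configurations with radii of many different orders of magnitude.

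Related results concern other constraints. Connected supports of given length are treated in \cite{BS}. Bounds at given porosity, with the length scale fixed by other statistics than the number of balls, appear in \cite{TP}. In \cite{BBV} the hexagonal arrangement of small separated discs is shown to maximize the average torsional rigidity at given inradius. On the geometric side, the closest works we know are those of Erickson \cite{Er} and of Edelsbrunner and Pach \cite{EP}. There, points placed on curves, in the spirit of a construction of Lenz, produce Delaunay triangulations with many cells and unions of balls with many voids. Those papers count cells and voids, while we have to relate the thickness of the voids to their volume. We know of no earlier determination of this relation for $d\ge2$.

Several classical ideas enter the proof. We use the power diagram of the balls \cite{Au} and a sup-convolution of Lasry--Lions type \cite{LL}. Lemma \ref{count} is a quantitative form of the monotonicity argument which bounds the dimension of the singular sets of a convex function \cite{AAC}. The passage from one cell to the whole cube, by periodic repetition and the Poincar\'e inequality, follows \cite{BSV}.

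The results are stated in Section \ref{sec2}. Sections \ref{sec3} and \ref{sec4} contain the lower and the upper bound, and Section \ref{sec5} deals with identical balls.

\section{Locating balls with a given uncovered volume}\label{sec2}

Throughout the paper
$$d\ge2,\qquad k=\lfloor d/2\rfloor,\qquad Q=[0,1]^d.$$
The letters $c,C$ stand for positive constants depending only on $d$, and $A\asymp A'$ means $cA\le A'\le CA$. For $n\ge1$ and $0<\ve\le1/2$ we set
$$\B(\ve,n)=\Big\{\Sigma=Q\cap\bigcup_{i=1}^n\ball{x_i}{r_i}\ \Big|\ x_i\in\R^d,\ r_i>0,\ |Q\setminus\Sigma|\ge\ve\Big\}.$$
Repetitions are allowed, so this class increases with $n$. Let $u_\Sigma\in H^1_0((0,1)^d\setminus\Sigma)$ be the weak solution of $-\Delta u=1$, extended by zero, and put
$$F(\Sigma)=\int_Qu_\Sigma=\int_Q|\nabla u_\Sigma|^2,\qquad m(\ve,n)=\inf\{F(\Sigma)\mid\Sigma\in\B(\ve,n)\}.$$

\begin{teo}\label{main}
For all $n\ge1$ and $0<\ve\le1/2$,
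$$m(\ve,n)\asymp\ve^3\big(1+n\ve^{k/2}\big)^{-2/d}.$$
\end{teo}

By the maximum principle the same order holds for any load lying between two positive constants. The lower bound comes from a geometric statement about the function $\delta(x)=\dist(x,\Sigma\cup\partial Q)$.

\begin{teo}\label{geom}
For all $n\ge1$, $0<\ve\le1/2$ and $\Sigma\in\B(\ve,n)$,
$$\Big|\Big\{x\in Q\ \Big|\ \delta(x)\ge c\,\ve\big(1+n\ve^{k/2}\big)^{-1/d}\Big\}\Big|\ge c\,\ve.$$
\end{teo}

Comparison with the solution in $B(x,\delta(x))$ gives $u_\Sigma(x)\ge\delta(x)^2/(2d)$. Hence Theorem \ref{geom} implies the lower bound in Theorem \ref{main}.

To compare different kinds of configurations as $n\to\infty$, let
$$\tfree(\ve)=\liminf_n n^{2/d}m(\ve,n),$$
and define $\teq(\ve)$ in the same way with the restriction $r_1=\dots=r_n$. We also set
$$\tlat(\ve)=\inf_S\ \liminf_n n^{2/d}F(Q\cap n^{-1/d}S).$$
Here $S=\Lambda+\ball0\alpha$, where $\Lambda$ is any lattice of covolume one and $\alpha>0$ is any radius for which $\R^d\setminus S$ has density at least $\ve$. Theorem \ref{main} gives $\tfree(\ve)\asymp\ve^{3-k/d}$.

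\begin{teo}\label{equal}
For $0<\ve\le1/2$ we have $\tlat(\ve)\asymp\ve^{2+1/d}$. If $d\ge4$, then moreover
$$\teq(\ve)\le C\,\ve^{\frac{d-3}{d(2d-1)}}\,\tlat(\ve).$$
\end{teo}

These theorems have the following consequences as $\ve\to0$:
\begin{itemize}
\item for $d=2$, suitable lattices have the optimal order $\ve^{5/2}$;
\item for $d\ge3$, the ratio $\tlat/\tfree\asymp\ve^{-(d-1-k)/d}$ is unbounded;
\item for $d\ge4$, the ratio $\tlat/\teq$ is unbounded as well.
\end{itemize}

\begin{rem}
Our constraint concerns the volume of the union. Prescribing $\alpha$, as in \cite{BSV}, amounts to prescribing the sum of the volumes. The balls in our examples overlap heavily, so Theorem \ref{equal} does not disprove the conjecture of \cite{BSV} on regular grids at fixed $\alpha$. It shows that for $d\ge4$ and small $\ve$ no lattice is optimal if one pays only for the volume actually covered.
\end{rem}

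\section{The lower bound}\label{sec3}

Until the proof of Theorem \ref{geom}, at the end of this section, we consider $n$ balls $\ball{x_i}{r_i}$ which cover $\partial Q$. We set
$$\pi_i(x)=|x-x_i|^2-r_i^2,\qquad\pi=\min_i\pi_i,\qquad V_i=\{x\in Q\mid\pi(x)=\pi_i(x)\}.$$
The $V_i$ are the cells of the power diagram, the uncovered set is $U=\{x\in Q\mid\pi(x)>0\}$, and $|x|^2-\pi(x)$ is convex.

We first fill a fixed fraction of $U$ with convex polytopes. We then attach to each polytope a cell $V_i$ which has near it an approximate corner of codimension $k+1$. Finally we count such corners.

\begin{lem}\label{good}
Let $G$ be the set of those $z\in U$ such that
\begin{equation}\label{defG}
\pi(x)\le11\,\pi(z)+\tfrac78|x-z|^2\quad\text{for all }x\in Q.
\end{equation}
Then $|G|\ge2^{-d}|U|$.
\end{lem}

\begin{proof}
For $\xi\in U$ choose a point $y=y(\xi)$ maximizing $\pi(y)-\frac34|y-\xi|^2$ over $Q$. Call $M$ the maximum, so that $M\ge\pi(\xi)>0$, and put $z=z(\xi)=(\xi+y)/2$. By the convexity of $|x|^2-\pi(x)$,
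$$\pi(z)\ge\tfrac12\pi(\xi)+\tfrac12\pi(y)-\tfrac14|y-\xi|^2\ge\tfrac12\big(M+|z-\xi|^2\big)>0.$$
For $x\in Q$ we then have
$$\pi(x)\le M+\tfrac34|x-\xi|^2\le M+\tfrac{21}4|z-\xi|^2+\tfrac78|x-z|^2\le11\pi(z)+\tfrac78|x-z|^2,$$
so $z\in G$. Adding the inequalities which express the maximality of $y(\xi)$ and $y(\xi')$ gives $(y(\xi)-y(\xi'))\cdot(\xi-\xi')\ge0$. Therefore $|z(\xi)-z(\xi')|\ge|\xi-\xi'|/2$, and $U$ is the image of a subset of $G$ under a $2$-Lipschitz map.
\end{proof}

For each $\rho\in2^{\Z}$ let $Z_\rho$ be a maximal $\rho$-separated subset of $\{z\in G\mid\rho^2\le\pi(z)<4\rho^2\}$, and let $Z=\bigcup_\rho Z_\rho$. Given $z\in Z_\rho$, define
$$\psi(x)=|x-z|^2-\pi(x),\qquad P_z=\{x\in\R^d\mid\psi(x)\le0\}.$$
The function $\psi$ is a maximum of affine functions, and
\begin{equation}\label{psi}
\psi(z)\le-\rho^2,\qquad\psi(x)\ge\tfrac18|x-z|^2-44\rho^2\quad\text{for }x\in Q.
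\end{equation}
The convex set $P_z$ contains $z$ in its interior. Since $\pi>0$ on $P_z$, it does not meet $\partial Q$. It is thus a polytope contained in $U\cap B(z,19\rho)$. We denote by $g_z$ its centroid and call $w_z=\dist(g_z,\partial P_z)$ its thickness.

\begin{lem}\label{pieces}
We have $\sum_{z\in Z}|P_z|\ge4^{-d}|U|$, and no point belongs to more than $C$ of the sets $P_z'=\frac12(z+P_z)\subset P_z$.
\end{lem}

\begin{proof}
Let $z\in Z_\rho$. If $x\in U\cap\ball z\rho$, then $\psi(x)\le\rho^2$, so $(x+z)/2\in P_z$. Hence $|U\cap\ball z\rho|\le2^d|P_z|$. These sets cover $G$, and the first claim follows from Lemma \ref{good}.

If $x\in P_z'$, then $-44\rho^2\le\psi(x)\le-\rho^2/2$, so $\rho^2/2\le\pi(x)\le405\rho^2$. For a given $x$ this leaves at most $C$ values of $\rho$. For each of them $Z_\rho$ has at most $C$ points in $B(x,19\rho)$.
\end{proof}

By a $j$-disc we mean a $j$-dimensional closed ball, in any position. John's ellipsoid theorem shows that a compact convex set containing no $(j+1)$-disc of radius $\eta$ lies within distance $d\eta$ of an affine subspace of dimension $j$. We also use the inclusion $-(P-g)\subset d(P-g)$, valid for a convex body $P$ with centroid $g$. See \cite{Sch} for both facts. The next lemma is where the number $k$ comes from.

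\begin{lem}\label{local}
Let $z\in Z_\rho$. Take $z$ as the origin and $\rho$ as the unit of length, and write $P=P_z$, $w=w_z$. Then $|P|\le Cw$. Moreover there are an index $i$, a point $\bar x\in P\cap V_i$ and two powers of two $1\le\mu\le\lambda$ with the following properties.
\begin{enumerate}
\item[(a)] $1/w\le C\lambda$ and $|x_i|\le C\lambda$.
\item[(b)] For some index $l$ we have $|x_l|\ge c\lambda$, and $\pi_l\le Cw|x_l|$ on $P$.
\item[(c)] There is a convex set $Y\subset B(0,C\lambda)$, with $|Y|\ge c\lambda\mu$, such that for $y\in Y$ all minimizers over $Q$ of $x\mapsto|x-y|^2-\pi(x)$ lie in $B(0,27)$.
\item[(d)] There is a convex set $K\subset B(0,C\mu)$, containing a $(k+1)$-disc of radius $1$ and a $2$-disc of radius $\mu$, such that
$$v\cdot(x-\bar x)\le C\quad\text{for all }v\in K,\ x\in V_i.$$
\end{enumerate}
\end{lem}

\begin{proof}
It is enough to obtain real numbers $c\le\mu\le C\lambda$ and discs of radii $c$ and $c\mu$. Indeed we may then change $\lambda,\mu$ by bounded factors and dilate $K$.

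\smallskip\noindent{\it The polar polytope.}
Write $\psi=\max_l\psi_l$, where $\psi_l(x)=|x|^2-\pi_l(x)$ is affine with gradient $p_l=2x_l$. Let $g=g_z$. Since $0\in P$, we have $(1+1/d)g\in P$, and convexity gives $\psi(g)\le-1/(d+1)$. Let $J$ be the set of indices $l$ such that $\psi_l$ vanishes somewhere on $P$. For $l\in J$ put
$$\sigma_l=-1/\psi_l(g)\in(0,d+1],\qquad u_l=\sigma_lp_l,$$
so that $\sigma_l\psi_l(x)=u_l\cdot(x-g)-1$. The convex hull $D$ of these vectors $u_l$ is the polar of $P-g$. Consequently
$$B(0,\tfrac1{38})\subset D,\qquad-D\subset dD,\qquad a:=\max_{l\in J}|u_l|=1/w,$$
and $-d\le u_l\cdot(x-g)\le1$ on $P$. In particular $P$ lies in a slab of width $(d+1)w$, so $|P|\le Cw$. On $P$ we also have
$$\pi_l(x)=|x|^2-\psi_l(x)\le C/\sigma_l=C|p_l|/|u_l|.$$
Thus (b) holds for any $l\in J$ with $|u_l|\ge ca$ and $|p_l|\ge c\lambda$.

We shall choose $i\in J$ below, and $\bar x$ will be any point of $P$ with $\psi_i(\bar x)=0$. Then $\psi(\bar x)=0$ and $\bar x\in V_i$. Recall that $\psi+44\ge0$ on $Q$. For $x\in Q$, $l\in J$ and $s\ge\sigma_l$ we get
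\begin{equation}\label{two}
u_l\cdot(x-\bar x)\le s\,(\psi(x)+44)+d+1,\qquad p_i\cdot(x-\bar x)=\psi_i(x)\le\psi(x).
\end{equation}
The last inequality is an equality on $V_i$, so
\begin{equation}\label{normal}
(u_l-sp_i)\cdot(x-\bar x)\le44s+d+1\quad\text{for }x\in V_i,\ s\ge\sigma_l.
\end{equation}
The same holds with $0$ in place of $u_l$, for every $s\ge0$.

We take $Y=(D+[0,p_i])/(4d+8)$. For $y\in Y$ and $x\in Q$, \eqref{two} with $s=d+1$ and \eqref{psi} give
$$\psi(x)-2y\cdot(x-\bar x)\ge\tfrac12\psi(x)-23\ge\tfrac1{16}|x|^2-45.$$
The left side vanishes at $\bar x$ and differs from $|x-y|^2-\pi(x)$ by a constant. So its minimizers lie in $B(0,27)$. Once (a) is known, (c) therefore reduces to
\begin{equation}\label{vol}
|D+[0,p_i]|\ge c\lambda\mu.
\end{equation}
Let $e$ be a unit vector such that $ae$ is one of the $u_l$. We distinguish two cases.

\smallskip\noindent{\it Case 1: some $i\in J$ satisfies $(d+1)|p_i|\le a/(4d)$.}
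Let $b$ be the component of $(d+1)p_i$ orthogonal to $e$, and set $\lambda=a$, $\mu=1+|b|\le Ca$. Then (a) is clear. Property (b) holds for the index with $u_l=ae$, since $|p_l|\ge a/(d+1)$. By convexity
$$D\supset\big[-\tfrac a{2d}e,\tfrac a{2d}e\big]+B(0,\tfrac1{76}),$$
which gives \eqref{vol}. It also shows that $D-(d+1)p_i$ contains the set $-b+[-c\mu e,c\mu e]+B(0,\frac1{76})$. The convex hull $K$ of this set and the origin contains a $d$-disc of radius $c$ and a $2$-disc of radius $c\mu$. It satisfies (d) by \eqref{normal}.

\smallskip\noindent{\it Case 2: Case 1 fails, so that $|p_l|\ge ca$ for all $l\in J$.}
Let $J^+=\{l\in J\mid u_l\cdot e\ge0\}$ and $J^-=J\setminus J^+$. Let $D^\pm$ be the convex hull of the origin and the $u_l$ with $l\in J^\pm$. Then $D\subset D^++D^-$, so we can write $-ae/d=v^++v^-$ with $v^\pm\in D^\pm$. The vector $u^*=\frac12(v^++ae/d)=-\frac12v^-$ satisfies
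$$u^*\in D^+,\qquad-u^*\in D^-,\qquad u^*\cdot e\ge a/(2d).$$

We claim that $D^+$ or $D^-$ contains a $(k+1)$-disc of radius $c$. Suppose that neither contains one of radius $\eta$. Then $D^\pm$ lies within $2d\eta$ of a linear subspace $E^\pm$ of dimension $k$. A rotation by an angle at most $C\eta/a$ makes $E^\pm$ contain $u^*$. Since $D^\pm\subset\ball0a$, it stays within $C\eta$ of the rotated subspace. Thus $D$ lies within $C\eta$ of a subspace of dimension at most $2k-1<d$. As $D\supset B(0,\frac1{38})$, this forces $\eta\ge c$ and proves the claim.

Exchanging the signs and replacing $e$ by $-e$ if necessary, we assume that the disc lies in $D^+$. From now on we use only two facts about $e$: that $u_l\cdot e\ge0$ for all $l\in J^+$, and that $u_{l_0}\cdot e\ge a/(2d)$ for some $l_0\in J^+$.

Choose $i\in J^+$ for which $|p_i|$ is smallest, and set $\lambda=|p_i|\ge ca$ and $\nu=p_i/\lambda$. Then (a) holds, and (b) holds with $l=l_0$. Let $H$ be the orthogonal projection of $D^+$ on $\nu^\perp$, and let $\mu=\max_{v\in H}|v|$. Cutting our disc through its centre by a hyperplane orthogonal to $\nu$, we see that $H$ contains a $k$-disc of radius $c$. So $c\le\mu\le a\le C\lambda$. The projection of $D$ on $\nu^\perp$ contains $H$ and $B(0,\frac1{38})\cap\nu^\perp$. Its $(d-1)$-volume is then at least $c\mu$, and \eqref{vol} follows.

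To obtain (d) we first check that $u_l\cdot\nu\ge-4d\mu$ for $l\in J^+$. This is obvious if $\mu\ge a/(4d)$. Otherwise, since $\nu\cdot e\ge0$, we have $a/(2d)\le u_{l_0}\cdot e\le\mu+a\,\nu\cdot e$, whence $\nu\cdot e\ge1/(4d)$. The assertion then follows from $0\le u_l\cdot e\le\mu+(u_l\cdot\nu)(\nu\cdot e)$. As a consequence,
$$|u_l|\le|u_l\cdot\nu|+\mu\le u_l\cdot\nu+9d\mu\quad\text{for }l\in J^+.$$
Let $u_l^\perp$ be the projection of $u_l$ on $\nu^\perp$. For $l\in J^+$ and $9d\mu\le h\le10d\mu$ we have
$$u_l^\perp-h\nu=u_l-sp_i,\qquad C\ge s=\frac{u_l\cdot\nu+h}{|p_i|}\ge\frac{|u_l|}{|p_l|}=\sigma_l,$$
where the minimality of $|p_i|$ was used. So \eqref{normal} applies to these vectors, and also to $-h\nu$. The right cylinder $K=H-[9d\mu,10d\mu]\,\nu$ therefore satisfies the inequality in (d). It contains the required discs, because $H$ contains a $k$-disc of radius $c$ and a segment of length $\mu$.
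\end{proof}

We can now bound the total volume of the thin polytopes.

\begin{prop}\label{thin}
Let $\beta=d-k/2$. For $0<t\le1$,
$$\sum_{z\in Z,\ w_z\le t}|P_z|\le C\,t\,\Big(1+\big(nt^{k/2}\big)^{1/\beta}\Big).$$
\end{prop}

\begin{proof}
We return to the original coordinates. To each $z\in Z_\rho$ with $w_z\le t$ we associate the objects of Lemma \ref{local} and the length $R=\lambda\rho$. Let $R_0$ be a large constant depending on $d$.

Suppose first that $R>R_0$. By (b) we have $|x_l-z|\ge cR_0$, and hence $|x-x_l|\ge|z-x_l|/2$ on $Q$. For $x\in P_z$ it follows that
$$0<|x-x_l|-r_l\le\pi_l(x)/|x-x_l|\le Ct.$$
In particular $r_l\ge1$ if $R_0$ is large enough. Let $A$ be the set of centres of the unit balls contained in one of our $n$ balls, intersected with a large fixed ball, and let $A_r=\{x\mid\dist(x,A)\le r\}$. All these polytopes lie in $A_{1+Ct}\setminus A_1$. We use Kneser's inequality \cite{Kn}, which states that $|A_r|\le r^d|A_1|$ for $r\ge1$. (If $y(x)$ is a nearest point of $A$ to $x$, then $y$ is monotone, so $x\mapsto y(x)+(x-y(x))/r$ sends $A_r$ into $A_1$ and divides distances by at most $r$.) By the bounded overlap in Lemma \ref{pieces}, these polytopes contribute at most $Ct$.

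Now fix powers of two $\rho$, $R\le R_0$ and $\mu$, and let $N$ be the number of points $z$ with these parameters and $w_z\le t$. By (c), the sets $z+\rho Y$ lie in a fixed bounded region and have volume at least $cR\mu\rho^{d-1}$. If two of them meet, the corresponding points $z$ are within $54\rho$ of each other, so their overlap is bounded. Hence
$$N\le C/(R\mu\rho^{d-1}).$$
Next consider those $z$ which also have the same index $i$. Their points $\bar x$ lie in $V_i\cap B(x_i,CR)$ by (a). A ball of radius $\rho$ contains at most $C$ of them, since $|\bar x-z|\le19\rho$. By (d) we may apply Lemma \ref{count} below, with $\rho$ as the unit of length. Summing over $i$ gives
$$N\le Cn(R/\rho)^{d-k-1}\mu^{k-1}.$$

Put $X=R\mu$ and $\tau=\rho^2/R$. By (a) we have $\tau\le Ct$ whenever $N>0$. Each of the $N$ polytopes has volume at most $Ct\rho^{d-1}$, so their volumes add up to at most
$$Ct\min\Big\{\frac1{R\mu},\ n\rho^kR^{d-k-1}\mu^{k-1}\Big\}=Ct\min\Big\{\frac1X,\ n\tau^{k/2}\mu^{k-\beta}X^{\beta-1}\Big\}.$$
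The numbers $X,\tau,\mu$ are powers of two and determine $\rho,R,\mu$. Notice that $\beta>k\ge1$. Splitting the sum over $X$ at the point where the two terms are equal, we get two geometric series, with total at most
$$Ct\,\big(n\tau^{k/2}\mu^{k-\beta}\big)^{1/\beta}.$$
The sums over $\mu\ge1$ and $\tau\le Ct$ are geometric too, and give $Ct(nt^{k/2})^{1/\beta}$.
\end{proof}

\begin{lem}\label{count}
Let $1\le\mu\le\lambda$ and $C_0\ge1$. Let $\xi_1,\dots,\xi_N$ lie in a ball of radius $C_0\lambda$, with at most $C_0$ of them in any unit ball. Suppose that for each $j$ there is a convex set $K_j\subset B(0,C_0\mu)$, containing a $(k+1)$-disc of radius $1$ and a $2$-disc of radius $\mu$, such that
$$v\cdot(\xi_{j'}-\xi_j)\le C_0\quad\text{for all }v\in K_j\text{ and all }j'.$$
Then $N\le C(d,C_0)\,\lambda^{d-k-1}\mu^{k-1}$.
\end{lem}

\begin{proof}
In this proof constants may depend on $C_0$. Let $v_j$ be the centre of the $(k+1)$-disc in $K_j$, let $E_j$ be its direction, and let $\Pi_j$ be the orthogonal projection on $E_j$. Dividing the indices into at most $C$ groups, we may assume that $\|\Pi_j-\Pi\|\le1/4$ for a fixed orthogonal projection $\Pi$ of rank $k+1$.

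The midpoints between $v_j$ and the points of the $2$-disc form a $2$-disc $\Gamma_j$ of radius $\mu/2$, and $\Gamma_j+(E_j\cap\ball0{1/2})\subset K_j$. Put $L=\lambda/\mu\ge1$. The sets
$$W_j=\xi_j/L+\Gamma_j+B(0,\tfrac1{16})$$
have volume at least $c\mu^2$ and lie in one ball of radius $C\mu$.

Suppose that $W_j$ meets $W_{j'}$, and let $\xi=\xi_{j'}-\xi_j$. There are $v\in\Gamma_j$ and $v'\in\Gamma_{j'}$ with $|v-v'-\xi/L|\le1/8$. The hypothesis gives $v\cdot\xi+\frac12|\Pi_j\xi|\le C_0$ and $-v'\cdot\xi\le C_0$. Adding these, we find
$$|\xi|^2/L+\tfrac12|\Pi_j\xi|\le2C_0+\tfrac18|\xi|.$$
It follows that $|\xi|\le CL$ and $|\Pi\xi|\le4C_0+|\xi|/2$. The latter implies
$$|\xi|\le8C_0+2|\xi-\Pi\xi|.$$

Consider the indices $j$ for which $W_j$ contains a given point. We have shown that the points $\xi_j-\Pi\xi_j$ lie in a ball of radius $CL$ of the $(d-k-1)$-dimensional space $\ker\Pi$, with at most $C$ of them in any unit ball. So there are at most $CL^{d-k-1}$ such indices. Comparing volumes gives $N\mu^2\le C\mu^dL^{d-k-1}$, which is the claim.
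\end{proof}

\begin{proof}[Proof of Theorem \ref{geom}]
Add $2d$ very large balls which contain the faces of $Q$ and together cover a volume at most $\ve/2$ of $Q$. The new family has at most $(2d+1)n$ balls, and its uncovered set $U\subset Q\setminus(\Sigma\cup\partial Q)$ has measure at least $\ve/2$.

Let $T=(1+n\ve^{k/2})^{1/d}\ge1$ and $t=\eta\ve/T$, with $0<\eta\le1$. Then $nt^{k/2}\le T^\beta$, so Proposition \ref{thin} gives $\sum_{w_z\le t}|P_z|\le C\eta\ve$. Choosing $\eta=\eta(d)$ small and using Lemma \ref{pieces}, we obtain $\sum_{w_z>t}|P_z|\ge c\ve$.

The set $P_z''=\frac12z+\frac14g_z+\frac14P_z$ has volume $4^{-d}|P_z|$, and $P_z''+B(0,w_z/4)\subset P_z'\subset U$. Thus the sets $P_z''$ with $w_z>t$ have bounded overlap, and $\delta\ge t/4$ on them. Their union has measure at least $c\ve$.
\end{proof}

\section{The upper bound}\label{sec4}

We start by turning a local pattern into an admissible configuration.

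\begin{lem}\label{cell}
Let $0<h\le1/8$, and let $M\subset B(0,2)$ satisfy $|M+B(0,h)|\ge24^d\ve$. Suppose we have $N$ balls, with centres in $B(0,8)$ and radii in $[1/4,2]$, whose interiors miss $M$. Suppose also that every point of $B(0,4)$ is within distance $Ch$ of their union. Then for each integer $j\ge1$ there are $n\le C'Nj^d$ and $\Sigma\in\B(\ve,n)$ with
$$F(\Sigma)\le C'\ve h^2j^{-2},$$
where $C'$ depends only on $d$ and $C$. If the $N$ radii equal $1$, the balls of $\Sigma$ are identical.
\end{lem}

\begin{proof}
Cover $[-12,12]^d\setminus B(0,4)$ by a bounded number of unit balls centred in this set. Repeat all the balls with period $24$ in each coordinate, and decrease all radii by $h$. Now $M+B(0,h)$ is uncovered, and every point of $\R^d$ is within distance $Ch$ of a ball. Increase all radii by a common amount until the uncovered density is exactly $\ve$. Finally scale by $1/(24j)$ and intersect with $Q$. This gives a set $\Sigma$ made of at most $CNj^d$ balls, with $|Q\setminus\Sigma|=\ve$.

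Before scaling the radii are at least $1/8\ge h$. So, for a suitable $C$, the function $u_\Sigma$ vanishes on a fixed fraction of every cube of side $Ch/j$. The Poincar\'e inequality for such functions (see \cite[Lemma 3.2]{BSV}), summed over a grid of these cubes, gives $\|u_\Sigma\|_2\le C(h/j)\|\nabla u_\Sigma\|_2$. Hence
$$F(\Sigma)\le\ve^{1/2}\|u_\Sigma\|_2\le C\ve^{1/2}(h/j)F(\Sigma)^{1/2}.\qedhere$$
\end{proof}

Fix $0\le q\le d-2$ and write $x=(x',x'')\in\R^{d-q}\times\R^q$. Our torus is $\{\phi=1\}$, where
$$\phi(x)=\sqrt{(2-|x'|)^2+|x''|^2}$$
is the distance from the sphere $\{|x'|=2,\ x''=0\}$. For $\omega\in S^{d-q-1}$ and $y\in\R^q$ let
$$A_\omega=\ball{(2\omega,0)}1,\qquad B_y=\ball{(0,y)}{r(y)},\qquad r(y)=\sqrt{4+|y|^2}-1.$$
Since $\phi$ is $1$-Lipschitz, $A_\omega\subset\{\phi\le1\}$ and $B_y\subset\{\phi\ge1\}$, and the interiors of all these balls miss the torus.

\begin{lem}\label{torus}
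Let $0<s\le1$.
\begin{enumerate}
\item If $\phi(x)\le1$ and $\big|\omega-x'/|x'|\big|\le s$, then $\dist(x,A_\omega)\le Cs^2$.
\item Let $\phi(x)\ge1$ and $1/2\le|x'|\le3/2$, and put $y(x)=2x''/(2-|x'|)$. If $|y-y(x)|\le s$, then $\dist(x,B_y)\le Cs^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\omega_0=x'/|x'|$. The first statement follows from the identity
$$|x-(2\omega,0)|^2=\phi(x)^2+2|x'|\,|\omega-\omega_0|^2.$$
For the second, consider the function $y\mapsto|x-(0,y)|-r(y)$. By the triangle inequality it is at least $1-\phi(x)$. Equality holds at $y(x)$, because $x$ lies on the segment from $(0,y(x))$ to $(2\omega_0,0)$. So this function has a nonpositive minimum at $y(x)$. Its second derivatives are bounded, since $|x'|\ge1/2$, and Taylor's formula concludes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
Divide $Q$ into $j^d$ equal cubes and place a ball of radius $1/(4j)$ at the centre of each. The uncovered volume exceeds $1/2$, and the Poincar\'e inequality gives $F\le Cj^{-2}$. With $j=\lfloor n^{1/d}\rfloor$ this settles the case where $\ve$ is bounded below by a dimensional constant. So we assume that $\ve$ is small.

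Take $q=d-1-k$, and notice that $q\le k$. Let $x^*=(e_1,0)$ and $M=\{\phi=1\}\cap B(x^*,1/4)$. Since $|M+B(0,h)|\ge ch$, the volume condition of Lemma \ref{cell} holds with $h=s^2=C\ve$. We use the following balls:
\begin{itemize}
\item the $A_\omega$, with $\omega$ in an $s$-net of $S^k$ having at most $Cs^{-k}$ points;
\item the $B_y$, with $y$ in an $s$-net of $\{y\in\R^q\mid|y|\le2\}$ having at most $Cs^{-q}$ points;
\item at most $C$ balls of radius $1/4$, centred in $B(0,4)\setminus B(x^*,1/2)$ and covering this set.
\end{itemize}
Their interiors miss $M$. By Lemma \ref{torus}, each point of $B(x^*,1/2)$ is within $Cs^2$ of a ball of the first two kinds. Their number is at most $C\ve^{-k/2}$. So Lemma \ref{cell} provides a constant $C_1$ such that
$$m(\ve,n)\le C\ve^3j^{-2}\quad\text{whenever }n\ge C_1\ve^{-k/2}j^d.$$
If $n\ve^{k/2}\ge C_1$, we conclude by taking $j=\lfloor(n\ve^{k/2}/C_1)^{1/d}\rfloor$.

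Otherwise it is enough to show $m(\ve,n)\le C\ve^3$. We use a single large ball which contains $Q\cap\{x\cdot e_1\ge2\ve\}$ and misses $\{x\cdot e_1<\ve\}$. Comparison with the solution in a slab gives $F\le(2\ve)^3/12$.
\end{proof}

\section{The case of identical balls}\label{sec5}

Theorem \ref{equal} follows from the two propositions of this section.

\begin{prop}
For $0<\ve\le1/2$ we have $\tlat(\ve)\asymp\ve^{2+1/d}$.
\end{prop}

\begin{proof}
We rescale so that the balls have radius $1$, and call $V$ the covolume of the rescaled lattice.

For the upper bound take the lattice $\sqrt\ve\,\Z^{d-1}\times(2+4\ve)\Z$, for which $V\asymp\ve^{(d-1)/2}$. The uncovered density is at least $4\ve/(2+4\ve)\ge\ve$, and each point is within $C\ve$ of a ball. Increase the radius until the uncovered density equals $\ve$, and apply the Poincar\'e inequality as in Lemma \ref{cell}. This gives $\tlat(\ve)\le C\ve^3V^{-2/d}\le C\ve^{2+1/d}$.

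For the lower bound take any admissible $S$, and let $W$ be the Voronoi cell of the origin in the rescaled lattice. From $u_\Sigma\ge\delta^2/(2d)$ we get
\begin{equation}\label{latt}
\liminf_nn^{2/d}F(Q\cap n^{-1/d}S)\ge cV^{-1-2/d}\int_W(|x|-1)_+^2\,dx.
\end{equation}
By a classical theorem of Minkowski, $W$ has at most $2(2^d-1)$ facets, hence at most $C$ vertices. For each $x\in W$ some vertex $v$ satisfies $v\cdot x\ge|x|^2$. So there is a vertex $v$ such that
$$X=\{x\in W\mid v\cdot x\ge|x|^2>1\}$$
has measure at least $c\ve V$. Write $|v|=1+h$. On $X$ we have $1<|x|\le1+h$ and $|x-v|^2\le2h+h^2$.

If $h\le1$, this gives $c\ve V\le|X|\le Ch^{(d+1)/2}$. Since $W$ is star-shaped about the origin, we also have $|X|\le((1+h)^d-1)V$, and so $h\ge c\ve$. If $h>1$, we simply have $c\ve V\le|X|\le Ch^d$. In both cases
$$h^d\ge cV\ve^{(d+1)/2}.$$
For $x\in X$ the point $(x+v)/2$ belongs to $W$, and its squared norm is at least $(3+(1+h)^2)/4\ge(1+h/4)^2$. The integral in \eqref{latt} is therefore at least $c|X|h^2\ge cV^{1+2/d}\ve^{2+1/d}$.
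\end{proof}

The balls $B_y$ of Section \ref{sec4} have different radii. Near the neck of the torus, however, $r(y)-1$ is quadratically small, and each $B_y$ can be replaced by a moderate number of unit balls.

\begin{prop}
For $d\ge4$ and $0<\ve\le1/2$ we have
$$\teq(\ve)\le C\ve^{2+\frac1d+\frac{d-3}{d(2d-1)}}.$$
\end{prop}

\begin{proof}
The cubic grid of Section \ref{sec4} shows that $\teq\le C$, so we may assume that $\ve$ is small. Take $q=1$, a small $s>0$ and $\ell=s^{1/(d-1)}$. Let
$$M=\{\phi=1,\ |x'|<3/2,\ |x''|\le\ell/2\},$$
so that $|M+B(0,s^2)|\ge c\ell s^2$. We use four families of unit balls.
\begin{enumerate}
\item The $A_\omega$, with $\omega$ in an $s$-net of $S^{d-2}$. There are at most $Cs^{2-d}$ of them.
\item For each $y$ in an $s$-net of $[-4\ell,4\ell]$, the unit balls centred at $(0,y)+(r(y)-1)\zeta$, where $\zeta$ runs through an $(s/\ell)$-net of the sphere
$$S_y=\big\{(2\omega,-y)/\sqrt{4+y^2}\ \big|\ \omega\in S^{d-2}\big\}.$$
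They are contained in $B_y$. In all there are at most $C(\ell/s)^{d-1}=Cs^{2-d}$ of them.
\item The unit balls centred at $(\xi,\pm(1+\ell/2))$, with $\xi$ in a $(\sqrt\ell/2)$-net of the ball of radius $4$ in $\R^{d-1}$. They cover $B(0,4)\cap\{\ell\le|x''|\le2\}$, and there are at most $C\ell^{-(d-1)/2}=Cs^{-1/2}$ of them.
\item At most $C$ unit balls centred in the set $B(0,4)\cap\{|x'|\ge5/2\text{ or }|x''|\ge2\}$ and covering it.
\end{enumerate}
All their interiors miss $M$. We check that each $x\in B(0,4)$ is within $Cs^2$ of their union. Because of the last two families we may assume $|x''|\le\ell$ and $|x'|\le5/2$. Because of the first family and Lemma \ref{torus} we may assume $\phi(x)>1$, which forces $|x'|<3/2$.

Put $y_0=2x''/(2-|x'|)$, so that $|y_0|\le4\ell$. For some $\zeta_0\in S_{y_0}$, the point $x$ lies on the segment from $(0,y_0)$ to the point $\hat x=(0,y_0)+r(y_0)\zeta_0$ of the torus. Choose $y$ in the net with $|y-y_0|\le s$, and write $\hat x-(0,y)=b\hat\zeta$ with $b>0$ and $|\hat\zeta|=1$. Lemma \ref{torus} gives $r(y)\le b\le r(y)+Cs^2$. The vector $\hat\zeta$ is within $Cs$ of $S_y$, hence within $Cs/\ell$ of a point $\zeta$ of its net. Since $r(y)-1\le C\ell^2$,
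$$\big|b\hat\zeta-(r(y)-1)\zeta\big|^2=(b-r(y)+1)^2+b\,(r(y)-1)\,|\hat\zeta-\zeta|^2\le1+Cs^2.$$
So $\hat x$ is within $Cs^2$ of a ball of the second family. This ball contains $(0,y_0)$, and by convexity $x$ is within $Cs^2$ of it too.

We can now apply Lemma \ref{cell} with $h=s^2$ and $N\le Cs^{2-d}$, choosing $s$ so that $\ve=c\ell s^2=cs^{(2d-1)/(d-1)}$. Letting $j\to\infty$ we obtain
$$\teq(\ve)\le C\ve s^4N^{2/d}\le C\ve s^{2+4/d}\le C\ve^{1+\frac{2(d+2)(d-1)}{d(2d-1)}},$$
and the last exponent equals $2+\frac1d+\frac{d-3}{d(2d-1)}$.
\end{proof}

A lattice configuration uses $n+o(n)$ balls in $Q$, so $\tfree(\ve)\le\teq(\ve)\le\tlat(2\ve)$ for $\ve\le1/4$. In the plane this gives $\teq(\ve)\asymp\ve^{5/2}$. For $d\ge3$ we have not determined the order of $\teq$. In particular we do not know whether identical balls in $\R^3$ can improve on the lattice exponent $7/3$; by Theorem \ref{main} they cannot go beyond $8/3$.

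\end{document}
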